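# A Short Proof of Constant-Factor Approximation for Matroid Median

Claude

*Autonomous unpublished manuscript*

## Abstract

In the matroid median problem, we must open centers that form an independent set of a given matroid, so as to minimize the total distance from the vertices of a metric space to their nearest centers. Krishnaswamy, Kumar, Nagarajan, Sabharwal and Saha [SODA 2011] gave a 16-approximation algorithm. We give a short proof of their theorem, with ratio 14 against the same LP relaxation. The algorithm is deterministic and runs in polynomial time given an independence oracle.

The proof rests on a covering lemma. For any nonnegative masses on a finite metric space, there is a laminar family such that every ball, when enlarged 14 times, contains a member at least as heavy as the original ball. Rounding the LP solution once along this family proves the theorem. The same rounding gives ratio 14 for the version with penalties, and for knapsack median if the budget may be exceeded by the largest weight of a center.

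## 1 Introduction

The $k$-median problem asks for $k$ centers in a metric space $(V,d)$ that minimize the sum of the distances from the vertices to their nearest centers. Hajiaghayi, Khandekar and Kortsarz [6] studied a version with two types of centers and a separate quota for each. Krishnaswamy et al. [9] replaced the quotas by an arbitrary matroid constraint. Their main theorem is a 16-approximation algorithm for this MatroidMedian problem.

The natural LP gives each vertex a small *average* distance to one unit of fractionally open centers. A little of that unit may be very far away, and the matroid constraint prevents us from scaling up the rest. A rounding must therefore serve each vertex nearby most of the time, and also control the distance when it fails to do so. Much of the work in [9], and in the simpler proofs [2, 13] that followed, goes into building separate structures for these two purposes. Here one construction serves both.

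### 1.1 Our Results and Techniques

We prove that MatroidMedian, with the matroid given by an independence oracle, has a deterministic polynomial-time 14-approximation algorithm (Theorem 3.1). View the fractional opening vector $y$ as a mass on $V$. The rounding has two stages.

- The first stage replaces the balls of the metric by a laminar family. We scan all balls, of all radii, from heaviest to lightest, and keep those that pass a simple test. The test ensures that the kept balls can be enlarged to a laminar family. The triangle inequality shows that each rejected ball has a member of at least its mass nearby.
- The second stage draws a random independent set that meets each member $L$ of the family with probability $\min\{1,y(L)\}$. This is a standard use of matroid intersection.

Together, the stages bound the probability that a vertex travels farther than $14r$ by the fraction of its LP assignment that lies beyond distance $r$. Integrating over $r$ finishes the proof.

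The same tail bound gives the other two approximation results of [9] in a few lines each. With penalties we obtain ratio 14, where [9] has 360 and Swamy [13] has 24 (Section 4). For KnapsackMedian we obtain ratio 14 while exceeding the budget by at most the largest weight of a center (Section 5).

### 1.2 Related Work

The algorithm of [9] consolidates clients as in Charikar et al. [1], reroutes their assignments, builds a nearest-neighbor forest, cuts it into stars, and solves a second LP. Three later algorithms simplify it and improve its ratio.

Charikar and Li [2] obtain ratio 9. They filter clients by LP cost, form a bundle of mass at least $1/2$ around each survivor, match the bundles greedily, and sample. A survivor whose bundle is empty is served through its nearest neighbor and the matching, and the resulting bound is then transferred to the filtered clients. Swamy [13] obtains ratio 10, and 8 with more work. He consolidates clients, optimizes a proxy objective to reach a half-integral solution, clusters again, and optimizes a second proxy. Krishnaswamy, Li and Sandeep [10] obtain 7.081 by discretizing distances and repeatedly solving an LP whose constraints and objective change as the clients' balls shrink.

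These ratios are better than ours; our contribution is the simpler proof. It has no client consolidation, half-mass threshold, backup assignment, proxy objective or iterated LP, and its cost analysis is the same for every vertex. Like all the proofs above, it uses the integrality of matroid intersection, due to Edmonds [3]. We prove the form we need in Appendix A.

Several ingredients come from earlier work. Greedy selection of balls goes back to Vitali's covering lemma. Harris, Pensyl, Srinivasan and Trinh [8] scan clusters of one common radius in decreasing order of mass. Hajiaghayi et al. [5, Section 2.2] enlarge the balls of certain filtered clients to a laminar family, as one step of an algorithm for fault-tolerant $k$-median. Sampling a vertex of a polytope with laminar constraints appears in [2, 5]. For a cardinality constraint, Harris et al. [7, Theorem 2.8] prove a tail bound like our Lemma 3.3, with factor 9, by iterative rounding. What we add is the selection rule that handles all centers and radii in one scan, and the resulting covering lemma (Lemma 3.1).

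## 2 Preliminaries

The input is a metric space $(V,d)$ with $n$ vertices and rational distances, and a matroid $\mathcal M$ on $V$ given by an independence oracle. We seek an independent set $S$ minimizing $\sum_{u\in V}d(u,S)$, where $d(u,S)=\min_{v\in S}d(u,v)$ and $d(u,\emptyset)=\infty$. We assume that a solution of finite cost exists.

For $y\in\mathbb R^V$ and $T\subseteq V$, write $y(T)=\sum_{v\in T}y_v$. With $\operatorname{rk}$ denoting the rank function of $\mathcal M$, let
$$P(\mathcal M)=\{y\in\mathbb R^V_{\ge0}: y(T)\le \operatorname{rk}(T)\text{ for all }T\subseteq V\}.$$
Let $\mathcal B(u,r)=\{v\in V:d(u,v)\le r\}$. A ball always comes with a specified center and radius, and for $B=\mathcal B(u,r)$ we write $cB=\mathcal B(u,cr)$. A family of sets is *laminar* if any two members are disjoint or nested.

### 2.1 An LP Relaxation for MatroidMedian

We use the relaxation of [9], in which $y_v$ is the extent to which $v$ is open and $x_{uv}$ is the extent to which $v$ serves $u$:
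$$
\begin{aligned}
\text{minimize}\quad&\sum_{u,v\in V}d(u,v)\,x_{uv}\\
\text{subject to}\quad&\sum_{v\in V}x_{uv}=1&&\forall u\in V,\\
&0\le x_{uv}\le y_v&&\forall u,v\in V,\\
&y\in P(\mathcal M).
\end{aligned}\tag{LP}
$$
Each nonempty independent set gives a feasible point of the same cost. Hence the optimal value $\mathsf{LPOpt}$ is at most the cost of an optimal solution.

### 2.2 Solving the LP

The rank constraints can be separated in polynomial time by minimizing the submodular function $\operatorname{rk}(T)-y(T)$ [4, Chapter 10]. We use the following consequences of the ellipsoid method, only to bound the running time.

**Fact 2.1** ([4, Theorems 6.4.9 and 6.5.11]). *Let $P\subseteq\mathbb R^N$ be a polytope defined by rational inequalities, each of polynomial encoding length, with a polynomial-time separation oracle. In deterministic polynomial time, one can minimize a rational linear function over $P$, and write any given rational point of $P$ as a convex combination of at most $N+1$ vertices of $P$.*

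## 3 The Rounding Algorithm for MatroidMedian

Fix a rational vector $y\in P(\mathcal M)$, and call $y(T)$ the *mass* of $T$. Stage I uses only the metric and the masses. The matroid enters in Stage II.

### 3.1 Stage I: From Balls to a Laminar Family

Say that a ball $A$ **straddles** a ball $B$ if $2A$ contains both a point of $B$ and a point outside $2B$.

**Claim 3.1.** *If $A$ straddles $B$, then $2B\subseteq 14A$.*

*Proof.* Let $A=\mathcal B(u,r)$ and $B=\mathcal B(v,s)$. Choose $p,q\in 2A$ with $p\in B$ and $q\notin 2B$. Then $s<d(p,q)\le 4r$. So every $w\in 2B$ satisfies
$$d(u,w)\le d(u,p)+d(p,v)+d(v,w)\le 2r+3s\le 14r.\qquad\blacksquare$$

**Step (i): Selecting Balls.** Scan the balls $\mathcal B(u,d(u,v))$, for $u,v\in V$, in non-increasing order of mass. Keep a ball unless it straddles a ball kept earlier. Let $B_1,\dots,B_m$ be the kept balls, in order.

**Step (ii): Merging.** Start with the partition of $V$ into singletons. For $i=m,m-1,\dots,1$, merge all parts contained in $2B_i$ into a single part $L_i$.

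The partition only becomes coarser, so the family $\mathcal L=\{L_1,\dots,L_m\}$ is laminar.

**Claim 3.2.** *For every $i$, we have $B_i\subseteq L_i\subseteq 2B_i$.*

*Proof.* The second inclusion holds by construction. For the first, let $v\in B_i$. Just before $L_i$ is formed, the part containing $v$ is either $\{v\}$ or some $L_j$ with $j>i$. In the latter case $2B_j$ contains the point $v$ of $B_i$. Since $B_j$ does not straddle $B_i$, we get $L_j\subseteq 2B_j\subseteq 2B_i$. In both cases the part is merged into $L_i$. ∎

**Lemma 3.1 (Covering lemma).** *For every $u\in V$ and $r\ge0$, some $L\in\mathcal L$ satisfies*
$$L\subseteq\mathcal B(u,14r)\qquad\text{and}\qquad y(L)\ge y(\mathcal B(u,r)).$$

*Proof.* Decreasing $r$ to the largest distance $d(u,v)\le r$ does not change the points of $A=\mathcal B(u,r)$, so we may assume that $A$ was scanned. Either $A$ was kept as some $B_i$, or it straddles some $B_i$ scanned earlier. In both cases $y(B_i)\ge y(A)$ and $2B_i\subseteq14A$, using Claim 3.1 in the second case. By Claim 3.2, we can take $L=L_i$. ∎

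### 3.2 Stage II: Rounding Along the Family

Consider the polytope
$$Q=\bigl\{z\in P(\mathcal M):\ \lfloor y(L)\rfloor\le z(L)\le\lceil y(L)\rceil\ \text{ for all }L\in\mathcal L\bigr\}.$$
It contains $y$. The next lemma is the standard integrality statement for a matroid and a laminar family, and is proved in Appendix A.

**Lemma 3.2.** *Every vertex of $Q$ is the indicator vector of an independent set of $\mathcal M$.*

Using Fact 2.1, write $y$ as a convex combination of at most $n+1$ vertices of $Q$. Reading the coefficients as probabilities gives a random independent set $S$ with $\Pr[v\in S]=y_v$ for every $v$. We call $S$ the *rounding* of $y$.

**Lemma 3.3.** *For every $u\in V$ and $r\ge0$,*
$$\Pr[d(u,S)\le 14r]\ \ge\ \min\{1,\,y(\mathcal B(u,r))\}.$$

*Proof.* Take $L$ from Lemma 3.1. It suffices to show that $S$ meets $L$ with probability $\min\{1,y(L)\}$. If $y(L)\ge1$, the constraints of $Q$ force $|S\cap L|\ge1$. Otherwise they force $|S\cap L|\le 1$, so $S$ meets $L$ with probability $\mathbb E|S\cap L|=y(L)$. ∎

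**Theorem 3.1.** *Given an independence oracle for $\mathcal M$, a deterministic polynomial-time algorithm finds a MatroidMedian solution of cost at most $14\cdot\mathsf{LPOpt}$.*

*Proof.* Compute an optimal solution $(x,y)$ of (LP), and let $S$ be the rounding of $y$. For each $u$ and $r$, the sum $\sum_{v\in\mathcal B(u,r)}x_{uv}$ is at most $\min\{1,y(\mathcal B(u,r))\}$. Lemma 3.3 therefore gives
$$\Pr[d(u,S)>14r]\ \le\ 1-\sum_{v\in\mathcal B(u,r)}x_{uv}.\tag{3.1}$$
Since $\sum_v x_{uv}=1$, it follows that
$$\frac{\mathbb E[d(u,S)]}{14}=\int_0^\infty\Pr[d(u,S)>14r]\,dr\ \le\ \int_0^\infty\sum_{v:\,d(u,v)>r}x_{uv}\,dr=\sum_{v}d(u,v)\,x_{uv}.$$
Summing over $u$, the expected cost of $S$ is at most $14\cdot\mathsf{LPOpt}$. Output the cheapest of the at most $n+1$ sets in its support. ∎

## 4 MatroidMedian with Penalties

Here each vertex $u$ may pay a given rational penalty $p(u)\ge0$ instead of connecting, so $S$ costs $\sum_u\min\{d(u,S),p(u)\}$. The relaxation has additional variables $h_u\ge0$. Its assignment constraints become $\sum_vx_{uv}+h_u=1$, and $\sum_up(u)h_u$ is added to the objective.

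**Theorem 4.1.** *Given an independence oracle, MatroidMedian with penalties has a deterministic polynomial-time 14-approximation algorithm.*

*Proof.* Let $(x,y,h)$ be an optimal fractional solution, and let $S$ be the rounding of $y$. Inequality (3.1) still holds, and its right side now equals $h_u+\sum_{v:\,d(u,v)>r}x_{uv}$. Hence
$$\mathbb E\bigl[\min\{d(u,S)/14,\ p(u)\}\bigr]=\int_0^{p(u)}\Pr[d(u,S)>14r]\,dr\ \le\ p(u)h_u+\sum_vd(u,v)\,x_{uv}.$$
The expected cost of $u$ is at most 14 times the left side. Sum over $u$ and output the cheapest set in the support of $S$. ∎

## 5 The KnapsackMedian Problem

Here the centers have rational weights $f_v\ge0$, and the constraint is $f(S)\le F$. A $(7.081+\epsilon)$-approximation that respects the budget is known [10]. We show only that the bicriteria result of [9] follows from Section 3, using a sorting device in the style of Shmoys and Tardos [12].

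Suppose we are given a number $f_{\max}$ such that some optimal solution lies in $W=\{v:f_v\le f_{\max}\}$. The largest weight in the instance always qualifies. One can also enumerate the at most $n$ candidates for the largest weight in an optimal solution, as in [9].

**Theorem 5.1.** *Given such an $f_{\max}$, a deterministic polynomial-time algorithm finds a set $S$ with $f(S)\le F+f_{\max}$ and connection cost at most 14 times the KnapsackMedian optimum.*

*Proof.* In (LP), replace $y\in P(\mathcal M)$ by the constraints $y\in[0,1]^V$, $\sum_vf_vy_v\le F$, and $y_v=0$ for $v\notin W$. Let $(x,y)$ be an optimal solution of this relaxation.

Number the elements of $W$ so that $f_1\ge\dots\ge f_k$. Put $f_{k+1}=0$ and $W_i=\{1,\dots,i\}$, with $W_0=\emptyset$. Let $\mathcal N$ be the laminar matroid on $V$ whose independent sets are the sets $S\subseteq W$ with $|S\cap W_i|\le\lceil y(W_i)\rceil$ for all $i$. Each such $S$ satisfies
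$$f(S)=\sum_{i=1}^k(f_i-f_{i+1})\,|S\cap W_i|\ \le\ \sum_{i=1}^k(f_i-f_{i+1})\bigl(y(W_i)+1\bigr)\ \le\ F+f_{\max}.$$

We check that $y\in P(\mathcal N)$. Given $T\subseteq V$, take a maximal independent $I\subseteq T$ and the largest $i\ge0$ with $|I\cap W_i|=\lceil y(W_i)\rceil$. By maximality, $I$ contains $(T\cap W)\setminus W_i$. So $y(T)\le y(W_i)+|I\setminus W_i|\le|I|$, which is the rank of $T$.

Thus $(x,y)$ is feasible for (LP) with the matroid $\mathcal N$, and Theorem 3.1 applied to $\mathcal N$ gives the result. ∎

## A Proof of Lemma 3.2

We use the standard counting argument for matroid intersection (see [11]). Let $z$ be a vertex of $Q$. An integral point of $P(\mathcal M)$ is the indicator vector of an independent set, so suppose for a contradiction that $Z=\{v:z_v\notin\mathbb Z\}$ is nonempty. We construct two families of *pieces*. Within each family, the pieces are disjoint and have integer $z$-value.

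*Rank constraints.* Call $T$ tight if $z(T)=\operatorname{rk}(T)$. By submodularity, tight sets are closed under union and intersection. Take a maximal chain $\emptyset=T_0\subsetneq\dots\subsetneq T_k$ of tight sets, and let the pieces be the differences $T_i\setminus T_{i-1}$. For any tight $T$, maximality forces $T\cup T_k=T_k$, and forces each $T_{i-1}\cup(T\cap T_i)$ to equal $T_{i-1}$ or $T_i$. So every tight set is a union of pieces.

*Laminar constraints.* Let $\mathcal L'=\{L\in\mathcal L:z(L)\in\mathbb Z\}$. This includes every member of $\mathcal L$ with a constraint that holds with equality at $z$. The piece of $L\in\mathcal L'$ is obtained by deleting from $L$ its maximal proper subsets in $\mathcal L'$, which are disjoint. Every member of $\mathcal L'$ is a union of these pieces.

Now consider vectors $e$ supported on $Z$, and impose the equation $e(P)=0$ for each piece $P$ that meets $Z$. Such a piece contains at least two elements of $Z$, because $z(P)$ is an integer. So each family contributes at most $|Z|/2$ equations. If both contribute exactly $|Z|/2$, then the pieces of each family cover $Z$. The equations of each family then sum to $e(Z)=0$, and the system is linearly dependent.

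In all cases the system has rank less than $|Z|$, so it has a solution $e\ne0$. Moving from $z$ along $\pm e$ preserves every constraint of $Q$ that holds with equality at $z$. Thus $z\pm\varepsilon e\in Q$ for small $\varepsilon>0$, contradicting that $z$ is a vertex. ∎
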